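# Sorting with Dirty Comparisons: Harmonic and Entropy Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact sorting when cheap, unreliable ("dirty") comparisons are available alongside expensive, exact ("clean") ones. Bai and Coester showed that $O(\sum_i\log(\eta_i+2))$ clean comparisons suffice in expectation, where $\eta_i$ counts the wrong dirty comparisons of item $i$. We prove two bounds that are never asymptotically larger, and that can be $O(n)$ when theirs is $\Theta(n\log n)$. The first charges each wrong pair only the reciprocal of its rank distance. A randomized algorithm attains it with the same $O(n\log n)$ time and dirty comparisons as before. The second is given by the entropy of the graph of wrong pairs. A deterministic algorithm attains it, up to a factor $O(1/\varepsilon)$, with $O(n^{1+\varepsilon})$ time and dirty comparisons. We show that the first result needs randomization, and that the trade-off in the second is optimal even for randomized algorithms.

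## 1 Introduction

Comparing two objects exactly may require an experiment or an expert, while a learned model can guess the outcome almost for free. Bai and Coester (2023) formalized this situation as sorting with dirty and clean comparisons. Their main theorem gives a randomized algorithm with $O(n\log n)$ running time, $O(n\log n)$ dirty comparisons and $O(\sum_i\log(\eta_i+2))$ clean comparisons in expectation. They also proved a matching lower bound for this error measure.

The measure, however, dismisses many useful predictors. If the predictor is wrong on every comparison involving one of $\sqrt n$ particular items, then every $\eta_i$ is at least $\sqrt n$ and the bound is $\Theta(n\log n)$. The same can happen if the items come from two unknown populations and the predictor is perfect within each of them.

We give two algorithms that make use of such predictors. One exploits where the errors lie in the sorted order, and the other exploits the graph they form.

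### 1.1 Preliminaries

The input consists of items $a_1,\dots,a_n$ with an unknown linear order $<$, in which $a_i$ has rank $p(i)$. A *clean* comparison queries $<$. A *dirty* comparison queries a fixed tournament $\prec$ on the items, which may contain cycles. The *error graph* $G$ has vertex set $[n]$ and an edge $ij$ whenever $<$ and $\prec$ disagree on $a_i,a_j$. Thus $\eta_i$ is the degree of $i$ in $G$. All algorithms must always output the correct order. Logarithms are binary.

**Harmonic Error.** Define
$$\mathrm{Har}:=\sum_{ij\in E(G)}\frac1{|p(i)-p(j)|}.$$
Randomized quicksort compares two items at rank distance $D$ with probability $2/(D+1)$. Up to a factor of two, $\mathrm{Har}$ is therefore the expected number of quicksort's comparisons that the predictor would get wrong.

**Entropy Error.** Define
$$\mathrm{Ent}=\mathrm{Ent}(G):=\min_J\sum_{i}\log\frac1{\Pr[i\in J]},$$
where $J$ ranges over random independent sets of $G$. This is $n$ times the graph entropy of Körner (1973), in the form given by Csiszár et al. (1990). Taking a uniformly random colour class shows that $\mathrm{Ent}\le n\log\chi(G)$.

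Neither quantity is known to the algorithms.

### 1.2 Main Results

Our first theorem strengthens Theorem 1.1 of Bai and Coester at no asymptotic cost in any resource.

**Theorem 1.1.** *There is a randomized sorting algorithm that uses, in expectation, $O(n\log n)$ time, $O(n\log n)$ dirty comparisons and $O(n+\mathrm{Har})$ clean comparisons.*

The second allows more dirty comparisons and needs no randomness.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every fixed $\varepsilon\in(0,1]$, a deterministic algorithm sorts with $O(n^{1+\varepsilon})$ time and dirty comparisons, and at most $\frac C\varepsilon(n+\mathrm{Ent})$ clean comparisons.*

For example, $O(n)$ clean comparisons suffice if the predictor is correct within each of a constant number of hidden groups, whatever it answers across groups. The method extends to several predictors.

**Theorem 1.3.** *Given $k$ predictors with error graphs $G_1,\dots,G_k$, a deterministic algorithm sorts in time polynomial in $n$ and $k$, using $O(n+\min_\nu\mathrm{Ent}(G_\nu)+\log k)$ clean comparisons.*

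This competes with the best of $2^{O(n)}$ predictors, whereas Theorem 1.2 of Bai and Coester allows $2^{O(n/\log n)}$. Finally, we prove lower bounds under a budget of dirty comparisons.

**Theorem 1.4.** *Let $n$ be sufficiently large and $Q\ge n$.*

*(a) A deterministic algorithm that always makes at most $Q$ dirty comparisons makes $\Omega(n\log n)$ clean ones on some input with $\sum_i\log(\eta_i+2)\le n\log(2+2Q/n)$.*

*(b) A randomized algorithm that makes at most $Q$ expected dirty comparisons on every input makes $\Omega(n\log n)$ expected clean ones on some input with $\mathrm{Ent}\le n\log\lceil32Q/n\rceil$.*

By (a), neither Theorem 1.1 nor the main theorem of Bai and Coester has a deterministic version. By (b), the factor $1/\varepsilon$ in Theorem 1.2 is necessary, and the entropy bound cannot be attained with $n^{1+o(1)}$ dirty comparisons.

**Bounds in Terms of Element-wise Error.** The earlier measure charges each wrong pair to both of its items. With either of ours, it is enough to charge one of the two, chosen in hindsight.

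**Lemma 1.5.** *Assign every edge of $G$ to one of its endpoints, and let $d_i\le\eta_i$ be the number assigned to $i$. Then both $\mathrm{Har}$ and $\mathrm{Ent}$ are $O(\sum_i\log(d_i+2))$.*

*Proof.* At most two items lie at any given rank distance from $a_i$. The edges assigned to $i$ therefore contribute at most $2\sum_{r=1}^{d_i}1/r$ to $\mathrm{Har}$.

For $s\ge1$, let $V_s=\{i:2^{s-1}\le d_i+1<2^s\}$. Every subgraph of $G[V_s]$ has average degree below $2^{s+1}$, so $G[V_s]$ can be coloured with $2^{s+1}$ colours. Choose $s$ with probability $2^{-s}$, and let $J$ be the class of a uniformly random colour in $G[V_s]$. For $i\in V_s$, this gives $\log(1/\Pr[i\in J])=2s+1\le2\log(d_i+1)+3$. ∎

In particular, if all errors involve one of $r$ damaged items, both measures are $O(n+r\log n)$. The two measures are incomparable, as the following examples show. The damaged items in the first row are arbitrary.

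| Wrong pairs | $\sum_i\log(\eta_i+2)$ | $n+\mathrm{Har}$ | $n+\mathrm{Ent}$ |
|---|---|---|---|
| All pairs meeting $\lceil n/\log n\rceil$ damaged items | $\Theta(n\log n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Ranks congruent modulo $\lceil\log n\rceil$ | $\Theta(n\log n)$ | $\Theta(n)$ | $\Theta(n\log n)$ |
| Ranks of different parity | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n)$ |

In the second row, $G$ is a union of cliques of size $\Theta(n/\log n)$, on each of which the probabilities $\Pr[i\in J]$ sum to at most one. In the third, $G$ is bipartite.

### 1.3 Related Works

**Algorithms with Predictions.** The closest work is that of Bai and Coester (2023). From it we take the model, the random insertion order, and the idea of verifying a dirty search by clean comparisons. Benomar and Coester (2024) obtain the same sorting bound under an arbitrary insertion order, using priority queues. They also study randomized dirty search in arrays, and insertion starting from a predicted neighbour. To our knowledge, $O(\sum_i\log(\eta_i+2))$ has remained the best bound for general predictors. It can be attained deterministically with $\Theta(n^2)$ dirty comparisons, by ranking items by their dirty wins and applying the Displacement Sort of Bai and Coester. Lu et al. (2021) use predicted comparisons in generalized sorting, where some pairs cannot be compared.

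**Noisy Sorting.** Jaiswal, Kumar and Yadav (2025) consider $r$ adversarially damaged items. With $O(n\log^3n)$ dirty comparisons, they find an order that becomes correct after deleting $O(r)$ items in expectation. Following this with adaptive sorting gives $O(n+r\log n)$ clean comparisons. Theorem 1.1 covers this special case with $O(n\log n)$ dirty comparisons.

Other results rely on specific noise models. Geissmann et al. (2019) achieve linear total dislocation under independent errors of small constant probability, a guarantee that our bounds do not imply. Vitercik, Zampetakis and Zhang (2023) minimize expert verifications when only nearby items can be confused.

**Entropy and Adaptive Sorting.** Kahn and Kim (1995) brought graph entropy to sorting, for a known and correct partial order. Our graph is unknown. When $\prec$ is transitive, independent sets of $G$ are increasing subsequences, and bounds of our type are known from adaptive sorting (Levcopoulos and Petersson, 1994; Barbay and Navarro, 2013).

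For a general tournament, at most $k^{2n}$ orders have a $k$-colourable error graph. Fredman's (1976) theorem thus gives $O(n\log k)$ clean comparisons if time is unlimited. The obstacle to an efficient algorithm is that even splitting a tournament into two transitive parts is NP-hard (Chen, Hu and Zang, 2007). We avoid finding a colouring by using the vector relaxation and tensor product argument of Lovász (1979). The principle that a well-spread relaxed solution must overlap a hidden one also appears in list-decodable learning (Karmalkar, Klivans and Kothari, 2019).

## 2 Sorting with Harmonic Error

The algorithm of Bai and Coester completes an insertion with clean comparisons from the point of the first wrong answer. One mistake near the root of the search tree can therefore cost about $\log n$. We want to pay only a constant per mistake, so we return to the predictor after each failure.

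To this end, we run several independent dirty searches and use clean comparisons to find how far the best of them got. If all of them go wrong, we cross the difficult stretch with more numerous but shorter searches. Section 2.1 describes the algorithm, and Section 2.2 proves Theorem 1.1.

### 2.1 Algorithm

First consider locating an item $x$ in a sorted array $S$ of $m$ other items. The array has $m+1$ *gaps*, one of which is the gap of $x$. An *interval* $I$ is a nonempty set of consecutive gaps. Its *inner items* are the $|I|-1$ items separating these gaps, and its *level* is $\operatorname{lev}(I)=\lceil\log|I|\rceil$. One clean bisection lowers a positive level by at least one. Put $L=\lceil\log(m+1)\rceil$.

A *dirty run* starts with a copy of $I$. It repeatedly picks a uniformly random inner item as pivot, compares it with $x$ using $\prec$, and keeps the indicated side. Its *checkpoint at level $t$* is its first interval of level at most $t$. A checkpoint is *correct* if it contains the gap of $x$.

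Algorithm 1 has an integer parameter $\ell\ge1$ and maintains a global interval $I$. The call $\mathrm{Descend}(b,k)$ lowers the level of $I$ to at most $b$.

> **Algorithm 1: Search$(x,S,\ell)$**
>
> Let $I$ consist of all gaps. While $\operatorname{lev}(I)>0$, call $\mathrm{Descend}(\max\{0,\operatorname{lev}(I)-\lceil\ell/2^8\rceil\},\,8)$.
>
> **Descend$(b,k)$:**
>
> 1. While $\operatorname{lev}(I)>b+k$:
>    - (a) Let $T$ be the set of levels below $\operatorname{lev}(I)$ of the form $b+k+j\lceil\ell/4^k\rceil$, for integers $j\ge0$.
>    - (b) Perform $2^k$ independent dirty runs from $I$, each until its level is at most $b+k$.
>    - (c) Collect the inner items of $I$ that bound a checkpoint at a level in $T$. Locate $x$ among them by clean binary search, and shrink $I$ accordingly.
>    - (d) If still $\operatorname{lev}(I)>b+k$, let $t$ be the largest element of $T$ below $\operatorname{lev}(I)$, and call $\mathrm{Descend}(t-k,2k)$.
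> 2. Bisect $I$ with clean comparisons until $\operatorname{lev}(I)\le b$.

Only clean comparisons change $I$, so it always contains the gap of $x$. We call an iteration of Step 1 a *trial of strength $k$*. A trial *fails* if it makes the recursive call.

Call $y\in S$ *wrong* if its dirty comparison with $x$ is wrong. Its *distance* $d(y)$ is one plus the number of items of $S$ strictly between $x$ and $y$. Define
$$h_S(x)=\sum_{y\text{ wrong}}\frac1{d(y)}=O(L).$$
The sorting algorithm inserts items in batches and chooses $\ell$ from a small sample of each batch.

> **Algorithm 2: Sorting with harmonic error**
>
> Permute the items uniformly at random, and let $S$ contain the first. While $m=|S|<n$:
>
> 1. Let $X$ consist of the next $\min\{m,n-m\}$ items.
> 2. Draw $L$ items from $X$ independently and uniformly. Locate each by clean binary search, and compute its value $h_S$ with $m$ dirty comparisons. Let $\hat\lambda$ be one plus the mean of these values.
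> 3. Locate every $x\in X$ by $\mathrm{Search}(x,S,\lceil L/\hat\lambda\rceil)$.
> 4. Sort the items of $X$ within each gap by clean insertion sort, and merge them into $S$.

To implement Step 2 on a word RAM, one can round each $1/d(y)$ to a power of two. This affects only constants below.

### 2.2 Complexity Analysis

We first analyse one search. For $j\ge1$, define the error at level $j$ by
$$e_j=2^{-j}\,\bigl|\{y\text{ wrong}:d(y)\le2^j\}\bigr|.$$
Summing a geometric series for each wrong item gives
$$\sum_{j\ge1}e_j\le2h_S(x).\tag{2.1}$$
The first lemma says that a run has a fair chance of crossing levels whose total error is small, however many levels there are.

**Lemma 2.1.** *Let $I$ have level $s$ and contain the gap of $x$. Let $k\ge8$ be even, let $k\le t<s$, and suppose that $\sum_{t-k<j\le s}e_j\le k/16$. Then a dirty run from $I$ has a correct checkpoint at level $t$ with probability at least $2^{-k/2}$.*

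*Proof.* One of the $k/2$ levels $j\in(t-k,t-k/2]$ has $e_j\le1/8$. Fix it and put $w=2^j\ge2$. Call a wrong inner item of $I$ *near* if its distance is at most $w$, and *far* otherwise. There are at most $w/8$ near items. Grouping the far items by distance gives
$$\sum_{y\text{ far}}\frac1{d(y)}\le\sum_{i=j+1}^s2e_i\le\frac k8.$$

Give the inner items independent uniform labels in $[0,1]$. We generate the run by always choosing the current inner item of smallest label. Consider three events.

- $A$: every near item has label greater than $1/w$.
- $B$: for every far item $y$, some item between $x$ and $y$ that is not near has a smaller label than $y$.
- $C$: on each side of $x$ with at least $2^{t-1}$ inner items, one of the $2^{t-1}$ closest has label at most $1/w$.

A union bound gives $\Pr[A]\ge7/8$. Also,
$$\Pr[\neg C]\le2\exp(-2^{t-1}/w)\le2\exp(-2^{k/2-1}).$$

To bound $\Pr[B]$, delete the near items and read each side outward from $x$. A far item $y$ is now in a position $d'(y)\ge\frac78d(y)\ge2$. Event $B$ says that no far item is a prefix minimum of the labels. In a random permutation, the events that positions $1,2,3,\dots$ are prefix minima are independent, with probabilities $1,\frac12,\frac13,\dots$. Since $1-z\ge4^{-z}$ on $[0,\frac12]$,
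$$\Pr[B]=\prod_{y\text{ far}}\Bigl(1-\frac1{d'(y)}\Bigr)\ge2^{-2k/7}.$$
Events $A$ and $B$ depend on disjoint sets of labels. Hence, for $k\ge8$,
$$\Pr[A\cap B\cap C]\ge\tfrac78\,2^{-2k/7}-2\exp(-2^{k/2-1})\ge2^{-k/2}.$$

Suppose that all three events hold. Consider the run with the same labels but with correct answers, stopped once no inner item has label at most $1/w$. Each of its pivots has label at most $1/w$, and has a smaller label than every item between it and $x$. By $A$ and $B$, no pivot is wrong, so the dirty run takes the same steps. By $C$, the last interval has fewer than $2^{t-1}$ inner items on each side of $x$, so its level is at most $t$. ∎

Next we bound the cost of a trial.

**Lemma 2.2.** *Algorithm 1 terminates after a bounded number of trials. Conditioned on the past, a trial of strength $k$ uses $O(k)$ clean comparisons and $O(k\ell)$ expected time, excluding its recursive call.*

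*Proof.* We claim that every call satisfies $b\ge0$ and
$$\operatorname{lev}(I)-b-k\le\ell/2^k.\tag{2.2}$$
This is clear for top-level calls. In Step 1(d) we have $t-k\ge b$, and $\operatorname{lev}(I)\le t+\lceil\ell/4^k\rceil$ by the choice of $t$. Thus $\operatorname{lev}(I)-(t-k)-2k\le\ell/2^{2k}$, which proves the claim.

By (2.2), a trial occurs only if $2^k\le\ell$, so the recursion depth is bounded. Every trial, together with its recursive call, lowers the level. This proves termination.

Whatever the answer, a step of a run shrinks the interval to at most $3/4$ of its size with probability at least $1/2$. By (2.2), a run therefore takes $O(\ell/2^k)$ expected steps, and all runs of the trial take $O(\ell)$. Moreover, (2.2) gives $|T|\le\min\{2^k,\ell/2^k\}$. So at most $2\min\{4^k,\ell\}$ items are collected, counting repetitions. Ordering them by their indices in $S$ takes $O(k\ell)$ time, and the binary search takes $O(k)$ clean comparisons. ∎

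We can now charge the failed trials to the error.

**Lemma 2.3.** *In expectation, Algorithm 1 uses $O(1+L/\ell+h_S(x))$ clean comparisons and $O(L+\ell(1+h_S(x)))$ time.*

*Proof.* Let $N=O(1+L/\ell)$ be a bound on the number of top-level calls, and let $W$ be the total strength of all trials. Step 2 makes at most $k$ comparisons. In a recursive call, we charge these to the trial that made the call. By Lemma 2.2, it then suffices to show that $\mathbb E[W]=O(N+h_S(x))$.

Every trial is the first of a top-level call, the first of a call made by a failed trial, or the successor of a failed trial in the same loop. A failed trial of strength $k$ accounts in this way for strength at most $2k+k$. Writing $F$ for the total strength of failed trials, we get
$$W\le8N+3F.\tag{2.3}$$

Suppose that a failed trial starts at level $s$ and chooses $t$ in Step 1(d). Its *span* is the set of levels in $(t-k,s]$. Call the trial *heavy* if the errors $e_j$ in its span sum to more than $k/16$, and *light* otherwise.

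*Heavy trials.* When the recursive call of a failed trial returns, the level is at most $t-k$. Thus two failed trials have disjoint spans unless one occurs during the other's recursive call. Call a heavy trial *innermost* if no heavy trial occurs during its recursive call. The innermost trials have disjoint spans, so by (2.1) their total strength is at most $32h_S(x)$.

Every other heavy trial encloses an innermost one. The trials enclosing a trial of strength $k$ have strengths $k/2,k/4,\dots$, one of each. Hence the total strength of heavy trials is at most $64h_S(x)$.

*Light trials.* Condition on the state at the start of a trial, at level $s$. Let $t^*$ be the smallest $t\in T$ with $\sum_{t-k<j\le s}e_j\le k/16$. If there is none, the trial cannot be light. If some run has a correct checkpoint at level $t^*$, then Step 1(c) lowers the level to at most $t^*$. The trial then either does not fail or chooses $t<t^*$, so it is not light.

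Since $k\le t^*<s$, Lemma 2.1 applies. The trial is light with probability at most
$$(1-2^{-k/2})^{2^k}\le e^{-16}<1/6.$$
Thus the expected total strength of light trials is at most $\mathbb E[W]/6$.

Substituting both bounds in (2.3) gives $\mathbb E[W]\le8N+192h_S(x)+\mathbb E[W]/2$. As $W$ is bounded, the lemma follows. ∎

*Proof of Theorem 1.1.* Fix $S$ and $X$ in one iteration of Algorithm 2. Let $\lambda$ be one plus the mean of $h_S$ over $X$. Then $\mathbb E[\hat\lambda]=\lambda$. Since $0\le h_S=O(L)$ and we take $L$ samples, $\operatorname{Var}[\hat\lambda]=O(\lambda)$. Chebyshev's inequality gives $\Pr[\hat\lambda<\lambda/2]=O(1/\lambda)$. As $\hat\lambda\ge1$, it follows that $\mathbb E[\lambda/\hat\lambda]=O(1)$.

Step 2 takes $O(L^2)=O(m)$ clean comparisons and $O(mL)$ time. Since $\hat\lambda=O(L)$, the parameter in Step 3 is $\ell=\Theta(L/\hat\lambda)$. By Lemma 2.3, the expected time of Step 3 is
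$$O\bigl(mL(1+\mathbb E[\lambda/\hat\lambda])\bigr)=O(mL),$$
and its expected number of clean comparisons is
$$O\bigl(|X|(\mathbb E[\hat\lambda]+\lambda)\bigr)=O\Bigl(m+\sum_{x\in X}h_S(x)\Bigr).$$

We now average over the random permutation. The items in two given positions of the batch share a gap with probability $2/(m+2)$. So Step 4 takes $O(m)$ expected time and clean comparisons. The values of $m$ sum to $O(n)$, which proves the bounds on time and dirty comparisons.

It remains to bound the sum of $h_S(x)$ over all insertions. Fix a wrong pair $x,y$ at rank distance $D$. Condition on the set $S$ of items preceding the batch of $x$. The order in which the items of $S$ appear in the permutation is still uniform. If $y\in S$, then $1/d(y)$ is therefore the conditional probability that $y$ appears before all items of $S$ lying between $x$ and $y$. In that event, $y$ appears first among all $D+1$ items in the closed range between $x$ and $y$.

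Hence the expected contribution of $y$ to $h_S(x)$ is at most $1/(D+1)$. Summing over ordered wrong pairs gives at most $2\,\mathrm{Har}$. ∎

## 3 Sorting with Entropy Error

If we knew a large independent set of $G$, the predictor would tell us which of its items are close to each other. We show that a semidefinite relaxation, computed from $\prec$ alone, provides enough of this information. Sections 3.1 and 3.2 give a polynomial-time algorithm that reads all dirty comparisons. Section 3.3 reduces its time to $O(n^{1+\varepsilon})$, and Section 3.4 treats multiple predictors.

### 3.1 Algorithm

A *vector system* for a graph consists of a unit vector $c$ and a vector $u_v$ for each vertex, such that
$$\langle c,u_v\rangle=\|u_v\|^2\quad\text{for every vertex }v,\qquad\langle u_v,u_{v'}\rangle=0\quad\text{for every edge }vv'.$$
This is the standard theta relaxation of independent sets. A random independent set $J$ gives a vector system with $\|u_v\|^2=\Pr[v\in J]$: use the random variables $c=1$ and $u_v=\mathbf 1[v\in J]$, with inner product $\mathbb E[XY]$.

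On any clique, the squared norms sum to at most one. Indeed, the sum $u$ of the clique's vectors satisfies $\|u\|^2=\langle c,u\rangle\le\|u\|$.

Define a graph $\Gamma$ on $[n]\times[n]$, where $(i,r)$ stands for placing $a_i$ in position $r$. Distinct vertices $(i,r)$ and $(j,s)$ with $r\le s$ are adjacent unless $r<s$ and $a_i\prec a_j$. In particular, vertices sharing either coordinate are adjacent. For a vector system $(c,(u_{i,r}))$ for $\Gamma$, put $u_{i,r}=0$ when $r\notin[n]$, and define
$$\alpha_i=\sum_r\|u_{i,r}\|^2\le1,\qquad\omega_d(i,j)=\sum_r\langle u_{i,r},u_{j,r+d}\rangle,\qquad w(i,j)=\sum_{d\ne0}\frac{\omega_d(i,j)^2}{d^2}.$$
We treat a large value of $w(i,j)$ as a prediction that $a_i$ and $a_j$ have similar ranks.

We use the following result of Gilbert and Moore (1959). Given a positive probability distribution $P$ on the gaps of a sorted list, one can build in polynomial time a search tree that identifies each gap $g$ with at most $\log(1/P(g))+2$ comparisons.

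> **Algorithm 3: Sorting with entropy error**
>
> 1. Query all dirty comparisons. Compute a vector system for $\Gamma$ that approximately minimizes $\sum_i\log(1/\alpha_i)$, as in Lemma 3.1. Compute all $w(i,j)$.
> 2. For $i=1,\dots,n$, insert $a_i$ into the sorted list of $a_1,\dots,a_{i-1}$ as follows. Number the gaps $0,\dots,i-1$, and let $s_j$ be the gap immediately after $a_j$. Give gap $g$ the weight
> $$\mu_i(g)=\frac1n+\sum_{j<i}\frac{w(i,j)}{(1+|g-s_j|)^2}.$$
> Normalize these weights to a distribution $P_i$. Find the gap $g_i$ of $a_i$ by clean comparisons in the Gilbert–Moore tree for $P_i$.

### 3.2 Complexity Analysis

Fix a random independent set attaining $\mathrm{Ent}$. Let $(c',(v_i))$ be its vector system for $G$, and put $\beta_i=\|v_i\|^2$. Thus $\sum_i\log(1/\beta_i)=\mathrm{Ent}$. These vectors appear only in the analysis.

**Lemma 3.1.** *In deterministic polynomial time, one can compute the rational Gram matrix of a vector system for $\Gamma$ with $\sum_i\log(1/\alpha_i)\le\mathrm{Ent}+2n$.*

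*Proof.* The vertices $(i,p(i))$ induce a copy of $G$ in $\Gamma$. Setting $c=c'$, $u_{i,p(i)}=v_i$, and all other vectors to zero gives a system with $\alpha_i=\beta_i$.

The Gram matrices of vector systems form a convex set $K$. It consists of the positive semidefinite matrices in an explicit affine space, and their entries lie in $[-1,1]$. We work within this affine space, on which each $\alpha_i$ is a linear function of the entries.

Let $M_0\in K$ come from the random set that is empty with probability $1/2$ and is otherwise a uniformly random single vertex. Then $\alpha_i(M_0)=1/(2n)$, and the quadratic form of $M_0$ is
$$\frac{z_0^2}2+\frac1{2n^2}\sum_v(z_0+z_v)^2\ge\frac{\|z\|^2}{6n^2}.$$
So $K$ contains a ball of inverse polynomial radius around $M_0$. The function
$$f(M)=\sum_i\log\frac1{\alpha_i((M+M_0)/2)}$$
has minimum at most $\mathrm{Ent}+n$ on $K$. If we continue $\log(1/z)$ linearly below $z=1/(8n)$, then $f$ is unchanged near $K$, is convex everywhere, and has a polynomial Lipschitz constant.

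The ellipsoid method minimizes such a function over a convex body with known inner and outer balls and a polynomial-time membership test. It achieves error $\delta$ in both value and feasibility, in time polynomial in the input size and $\log(1/\delta)$ (Grötschel, Lovász and Schrijver, 1988, Chapter 4). For a sufficiently small inverse polynomial $\delta$, its output $M$ has $f(M)\le\mathrm{Ent}+n+1$ and smallest eigenvalue at least $-1/(12n^2)$. Then $(M+M_0)/2$ lies in $K$, has every $\alpha_i\ge1/(8n)$, and is the required matrix. ∎

Each item has only a constant total weight of predicted neighbours.

**Lemma 3.2.** *The function $w$ is symmetric, and $\sum_jw(i,j)\le4$ for every $i$. Consequently $P_i(g)\ge\mu_i(g)/13$.*

*Proof.* Symmetry follows from $\omega_d(i,j)=\omega_{-d}(j,i)$. Let $U_{j,d}=\bigoplus_{r\in\mathbb Z}u_{j,r+d}$. For fixed $d$, the vectors $U_{1,d},\dots,U_{n,d}$ are pairwise orthogonal and have norm at most one. Since $\omega_d(i,j)=\langle U_{i,0},U_{j,d}\rangle$, Bessel's inequality gives $\sum_j\omega_d(i,j)^2\le1$. Now use $\sum_{d\ne0}d^{-2}<4$. Finally, $\sum_{d\in\mathbb Z}(1+|d|)^{-2}<3$, so $\sum_g\mu_i(g)\le1+4\cdot3$. ∎

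The central lemma says that every large set of items with large $\alpha_i\beta_i$ contains a pair that is predicted to be close and really is close.

**Lemma 3.3.** *Let $t\ge2$ be an integer with $t^2\le n$. Suppose that $B\subseteq[n]$ satisfies*

1. *$\alpha_i\beta_i\ge1/t$ for every $i\in B$;*
2. *$w(i,j)<t^{-12}$ for all distinct $i,j\in B$ with $|p(i)-p(j)|<t^2$.*

*Then $|B|\le8n/t$.*

*Proof.* Put $R=t^2$ and $m=\sum_{i\in B}\alpha_i\beta_i\ge|B|/t$. For $i\in B$ and $r\in[n]$, let $z_{i,r}=u_{i,r}\otimes v_i$. Then
$$\Bigl\langle c\otimes c',\sum_{i,r}z_{i,r}\Bigr\rangle=m.\tag{3.1}$$
We also have
$$p(i)<p(j)\text{ and }r>s\quad\Longrightarrow\quad\langle z_{i,r},z_{j,s}\rangle=0.\tag{3.2}$$
Indeed, if $ij\in E(G)$, then $v_i\perp v_j$. Otherwise $a_i\prec a_j$, so $(i,r)$ and $(j,s)$ are adjacent in $\Gamma$, and $u_{i,r}\perp u_{j,s}$.

Choose $\sigma$ uniformly from $\{0,\dots,R-1\}$. Place $(i,r)$ in the cell with row $\lfloor(p(i)-1)/R\rfloor$ and column $\lfloor(r-1+\sigma)/R\rfloor$. For a cell $\gamma$, let $Z_\gamma$ be the sum of its vectors $z_{i,r}$.

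Group the cells by the sum of their row and column. There are at most $2n/R+2\le4n/R$ groups. By (3.2), the vectors $Z_\gamma$ in one group are pairwise orthogonal. Using (3.1), and then Cauchy–Schwarz across the groups, we obtain
$$m^2\le\Bigl\|\sum_\gamma Z_\gamma\Bigr\|^2\le\frac{4n}R\sum_\gamma\|Z_\gamma\|^2.\tag{3.3}$$

Positions $r$ and $r+d$ share a column with probability $\max\{0,1-|d|/R\}$. Therefore
$$\mathbb E_\sigma\sum_\gamma\|Z_\gamma\|^2=\sum_{\substack{i,j\in B\\\text{in the same row}}}\langle v_i,v_j\rangle\sum_{|d|<R}\Bigl(1-\frac{|d|}R\Bigr)\omega_d(i,j).$$
We have $\omega_0(i,i)=\alpha_i$, and $\omega_d(i,i)=0$ for $d\ne0$. So the terms with $i=j$ sum to $m$.

For $i\ne j$ in the same row, we have $\omega_0(i,j)=0$ and $|\langle v_i,v_j\rangle|\le1$. By Cauchy–Schwarz and condition 2, the term for $(i,j)$ is at most
$$\sum_{0<|d|<R}|\omega_d(i,j)|\le\sqrt{w(i,j)}\,\Bigl(\sum_{0<|d|<R}d^2\Bigr)^{1/2}\le t^{-6}R^{3/2}=t^{-3}.$$
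Each $i$ shares its row with fewer than $t^2$ other items. These terms therefore sum to at most $|B|/t\le m$.

Averaging (3.3) over $\sigma$ now gives $m^2\le8nm/t^2$. Hence $|B|\le tm\le8n/t$. ∎

**Lemma 3.4.** *We have $\sum_i\log(1/P_i(g_i))=O(n+\mathrm{Ent})$. Thus Algorithm 3 runs in deterministic polynomial time and uses $O(n+\mathrm{Ent})$ clean comparisons.*

*Proof.* Let $t_i$ be the smallest power of two $t\ge2$ such that either $t^2>n$, or some $j<i$ satisfies $|p(i)-p(j)|<t^2$ and $w(i,j)\ge t^{-12}$.

In the first case, $\mu_i(g_i)\ge1/n>t_i^{-2}$. In the second, $1+|g_i-s_j|\le1+|p(i)-p(j)|\le t_i^2$, so $\mu_i(g_i)\ge t_i^{-16}$. By Lemma 3.2,
$$\log(1/P_i(g_i))\le16\log t_i+4.$$

For $s\ge1$, let $B_s=\{i:t_i>2^s\text{ and }\alpha_i\beta_i\ge2^{-s}\}$. If $4^s>n$, this set is empty. Otherwise it satisfies the hypotheses of Lemma 3.3 with $t=2^s$, because a pair $j<i$ violating condition 2 would give $t_i\le2^s$. So $|B_s|\le8n/2^s$ in either case.

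An item $i$ has $\alpha_i\beta_i<2^{-s}$ for at most $\log(1/(\alpha_i\beta_i))$ values of $s\ge1$. By Lemma 3.1,
$$\sum_i(\log t_i-1)=\sum_{s\ge1}|\{i:t_i>2^s\}|\le\sum_i\log\frac1{\alpha_i\beta_i}+\sum_{s\ge1}|B_s|\le2\,\mathrm{Ent}+10n.\qquad∎$$

### 3.3 Reducing the Running Time

We apply Algorithm 3 only to small sets. Restricting a random independent set to each part of a partition $V_1,\dots,V_r$ of $[n]$ shows that
$$\sum_j\mathrm{Ent}(G[V_j])\le\mathrm{Ent}(G).\tag{3.4}$$
It remains to sort using few rounds of such partitions. We do this by regular sampling, a technique from parallel sorting (Shi and Schaeffer, 1992).

*Proof of Theorem 1.2.* Let Algorithm 3 take time $O(s^\kappa)$ on $s$ items, where $\kappa\ge2$ is an absolute constant. Assume $n\ge2$ and put $q=\lceil n^{\varepsilon/(4\kappa)}\rceil$. We perform $q$-way merge sort, which has at most $\lceil4\kappa/\varepsilon\rceil$ rounds. To merge at most $q$ sorted lists of total length $N$, proceed as follows.

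1. Mark every $q$th item of each list, and merge the marked items. This takes at most $(N/q)\lceil\log q\rceil\le N$ clean comparisons.
2. Take every $q$th item of the merged list as a splitter, and locate each splitter in every list. Its order relative to the marked items is known, so $\lceil\log q\rceil$ clean comparisons per list suffice. There are at most $N/q^2$ splitters, so the total is again at most $N$.
3. Cut the items into buckets immediately after each splitter. Sort each bucket by Algorithm 3, and concatenate the results.

A bucket has at most $q$ marked items. A list that contributes $r$ marked items to it contributes fewer than $(r+1)q$ items in all. So a bucket has at most $2q^2$ items.

The buckets of one round partition the input. By Lemma 3.4 and (3.4), the round uses $O(n+\mathrm{Ent})$ clean comparisons, with an absolute constant. Its time, including dirty comparisons, is $O(nq^{2\kappa})=O(n^{1+\varepsilon/2})$. Summing over the rounds proves the theorem. ∎

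### 3.4 Multiple Predictors

Algorithm 3 uses the predictor only to assign probabilities to gaps. Several predictors can therefore be combined by the usual Bayesian mixture.

*Proof of Theorem 1.3.* Run Step 1 of Algorithm 3 for every predictor. At insertion $i$, let $P_i^\nu$ be the distribution given by predictor $\nu$. It can be computed from the current sorted list without further comparisons. Search using the mixture $\bar P_i$ in which $P_i^\nu$ has weight proportional to $\prod_{j<i}P_j^\nu(g_j)$. The product of these probabilities telescopes:
$$\prod_i\bar P_i(g_i)=\frac1k\sum_\nu\prod_iP_i^\nu(g_i).$$
So the number of clean comparisons is at most $2n+\log k+\min_\nu\sum_i\log(1/P_i^\nu(g_i))$. Lemma 3.4 completes the proof. ∎

The term $\log k$ is necessary for $k\le n!$, since the predictors may be $k$ distinct linear orders, any one of which could be correct.

## 4 Lower Bounds on Comparison Complexity

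The linear dependence on our two measures is optimal, by the construction of Bai and Coester. Let $\prec$ be a linear order, and obtain $<$ by permuting its consecutive blocks of size $s\ge2$ at random. Sorting then takes $\Omega(n\log s)$ expected clean comparisons, while both measures are $O(n\log s)$ by Lemma 1.5. We now prove Theorem 1.4.

### 4.1 Necessity of Randomization

*Proof of Theorem 1.4(a).* Fix any tournament $\prec$. For some true order, the algorithm makes at least $\log n!$ clean comparisons. Keep this order, and change $\prec$ so that it is correct on every pair on which the algorithm made no dirty comparison. The execution is unchanged, and the error graph now has at most $Q$ edges. Concavity gives $\sum_i\log(\eta_i+2)\le n\log(2+2Q/n)$. ∎

### 4.2 Optimality of the Entropy Trade-off

*Proof of Theorem 1.4(b).* Put $k=\lceil32Q/n\rceil$. Choose the true order uniformly at random, and independently give every item a uniformly random colour in $[k]$. Let $\prec$ agree with $<$ within each colour class, and with the order of the indices across classes. Then $G$ is $k$-colourable, so $\mathrm{Ent}\le n\log k$.

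Call a dirty comparison a *hit* if its two items have the same colour. Call an item *exposed* if it takes part in a hit. Let $Q_i$ be the number of dirty comparisons involving $a_i$.

Fix the true order, the algorithm's random choices, and all colours except that of $a_i$. Until the first hit involving $a_i$, the execution agrees with the one in which $a_i$ has a new colour of its own. In that execution, $a_i$ is compared with a fixed sequence of partners.

Condition on reaching the $z$th of these comparisons with $a_i$ unexposed. The colour of $a_i$ is then uniform among the colours not used by its first $z-1$ partners. For $z\le\lceil k/2\rceil$, the comparison is therefore a hit with probability at most $2/k$. It follows that
$$\Pr[a_i\text{ is exposed}]\le\frac2k\mathbb E[Q_i]+\Pr[Q_i>k/2]\le\frac4k\mathbb E[Q_i].$$
The expected number of exposed items is at most $8Q/k\le n/4$. With probability at least $1/2$, at most $n/2$ items are exposed.

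Now fix only the colours and the algorithm's random choices. Given the answers to the clean comparisons and the sorted list of exposed items, we can replay the execution. Hits are answered from the list, and other dirty comparisons by index. These data therefore determine the true order.

Consequently, the number of orders that lead to at most $n/2$ exposed items and at most $\frac14n\log n$ clean comparisons is at most
$$2n^{n/4}(n+1)^{n/2}=o(n!).$$
With probability at least $1/2-o(1)$, the algorithm thus makes more than $\frac14n\log n$ clean comparisons. By averaging, its expected number of clean comparisons is $\Omega(n\log n)$ on some fixed input of this form. ∎

For $Q=O(n^{1+\varepsilon})$, these inputs have $n+\mathrm{Ent}\le\varepsilon n\log n+O(n)$. As $n$ grows, the number of clean comparisons is therefore $\Omega(1/\varepsilon)$ times $n+\mathrm{Ent}$, matching Theorem 1.2.

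## 5 Limitations and Future Work

Our results are theoretical. We have not optimized constants or run experiments, and the semidefinite program makes Algorithm 3 impractical as it stands. A combinatorial replacement for it would be of interest.

Theorem 1.4(b) uses a growing number of colours. It leaves open whether $O(n\log n)$ dirty and $O(n)$ clean comparisons suffice when $\chi(G)$ is bounded. Interleaving our two algorithms gives $O(n+\min\{\mathrm{Har},\mathrm{Ent}\})$ expected clean comparisons. We do not know whether one can efficiently handle a union of two error graphs, paying the harmonic error of one and the entropy error of the other.
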